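# Convexity and NP-Hardness in LTI Control of Multivariable Plants over Channels with Signal-to-Noise Ratio Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time linear plant with $n_u$ control inputs and $n_y$ measurements is controlled over $m$ parallel white Gaussian channels with equal noise variances, a total power constraint and no channel feedback. The encoder and decoder are linear and time-invariant (LTI), of arbitrary finite order. For $n_u=n_y=m=1$, Johannesson, Rantzer and Bernhardsson reduced the minimization of a quadratic cost to a convex problem and asked for a multivariable extension.

Their reduction is extended, under regularity assumptions, to plants with $n_u=1$ or $n_y=1$. For all other dimensions, and for every fixed $m$ and signal-to-noise ratio (SNR), the optimal cost is shown to be NP-hard to approximate within a factor $2^{L^{1-\varepsilon}}$, where $L$ is the binary length of the data and $\varepsilon>0$ is fixed. This holds for stable plants, and even if the SNR constraint may be exceeded by the same factor. The construction also gives this inapproximability for decentralized $\mathcal H_2$ and $\mathcal H_\infty$ control with two scalar LTI controllers.

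The infimal SNR for LTI stabilization is expressed, for every plant and every $m$, as an interpolation problem for the characteristic loci. It is given exactly by a finite semidefinite program for two channels, and is NP-hard to compute for three.

**Index Terms.** Computational complexity, control over noisy channels, decentralized control, MIMO systems, signal-to-noise ratio (SNR).

## I. Introduction

When a feedback loop is closed over a noisy channel, the controller is split into an encoder at the sensors and a decoder at the actuators. The two parts have different information, so their joint design is a decentralized control problem. The SNR framework simplifies it by describing the channel through additive noise and a power constraint, and by taking both parts to be LTI.

For a scalar loop this works well. The SNR required for stabilization is known in closed form [2], [3]. Johannesson, Rantzer and Bernhardsson [1] showed that the optimal encoder and decoder follow from a convex problem in the Youla parameter and a spectral factorization. The first open problem they list is the extension to multi-input multi-output (MIMO) channels and to plants with several control inputs or measurements. That problem is the subject of this paper.

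### A. Main Results and Outline

The results are summarized below, for $m$ identical white noise channels with a total power constraint.

| Quantity | Dimensions | Result |
|---|---|---|
| Optimal LTI cost | $\min(n_u,n_y)=1$ | Convex problem, under regularity assumptions (Theorem 1) |
| Optimal LTI cost | $\min(n_u,n_y)\ge2$ | NP-hard to approximate within $2^{L^{1-\varepsilon}}$ (Theorem 2) |
| SNR for LTI stabilization | All | Exact variational formula (Theorem 3) |
| SNR for LTI stabilization | $\min(n_u,n_y,m)\le2$ | Least squares or a finite semidefinite program (Theorems 3 and 4) |
| SNR for LTI stabilization | $\min(n_u,n_y,m)\ge3$ | NP-hard (Theorem 5) |

The main result is Theorem 2. The number of signals is fixed, and no order or sparsity constraint is placed on the encoder or decoder. The difficulty comes from channel noise that returns through the plant and is retransmitted. Avoiding this can force the encoder and decoder to divide the zeros of a polynomial between them.

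Both hardness proofs start from PARTITION and use ill-conditioned plants with coefficients written in binary. They do not establish strong NP-hardness or exclude good algorithms for well-conditioned plants. The convex problem in Theorem 1 is infinite-dimensional, as in [1], and no bound on running time is claimed for any of the convex problems.

Sections II and III give the notation and the problem formulation. Section IV treats the optimal cost and Section V treats stabilizability. Section VI concludes the paper. One technical lemma is proved in the appendix.

### B. Previous Research

A convex characterization related to that of [1] holds for a scalar channel with feedback [4]. The open-loop vector problem is convex when there are sufficiently many channels [5]. It was noted in [5] that fewer channels lead to a difficult rank constraint. Theorem 2 shows that in closed loop, additional channels do not remove the difficulty.

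Stabilization over parallel Gaussian channels was studied in [6] and [7], and LTI schemes are known to be suboptimal in general. Conditions under individual SNR constraints were found for two-input two-output plants in [8], and for non-minimum phase MIMO plants with diagonal scaling in [9]. A majorization condition for state feedback is given in [10]. Linear coding of an unstable source over a MIMO channel is treated in [11] and [12]. Theorem 3 differs from these results in combining output feedback, arbitrary zeros and delays, and unrestricted dynamic encoders and decoders.

Well-known hardness results in control concern discrete team problems [13], or controllers that are static or otherwise restricted [14]. Unconstrained static output feedback stabilization was recently shown to be NP-hard [15], [16]. These results do not apply when the order is free.

Several ideas used below come from elsewhere. Analytic similarity scaling, and passing between a matrix and its characteristic polynomial, are standard in spectral Nevanlinna–Pick interpolation [17], [18]. Encoding a partition problem in a choice of polynomial zeros was used for phase retrieval in [19]. Minimization of a finite-dimensional $\ell_p$ quasi-norm with $p<1$ is NP-hard [20]. Lemma 4 is a Hardy space counterpart of that result, with a different proof.

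## II. Notation

Transfer functions are written in the delay variable $\zeta=z^{-1}$. The open unit disk is $\mathbb D$ and the unit circle is $\mathbb T$. A rational matrix is proper if it is analytic at $0$, and strictly proper if it also vanishes there.

The ring $\mathcal{RH}_\infty$ consists of the real rational functions with no poles in $\overline{\mathbb D}$. Divisibility, congruences and units refer to this ring. A matrix is unimodular if it and its inverse have entries in $\mathcal{RH}_\infty$. For background on this ring and on Hardy spaces, see [21] and [22].

The mean of $X$ over $\mathbb T$ is written $\int X$. For a matrix, $|X|$ is the Frobenius norm, and $\|X\|_p^p=\int|X|^p$. Every $X\in\mathcal H_2$ satisfies

$$|X(\zeta)|\le(1-|\zeta|^2)^{-1/2}\|X\|_2,\qquad \zeta\in\mathbb D.\tag{1}$$

The Fejér–Riesz theorem [23] is used in the following form. A matrix trigonometric polynomial with real coefficients that is positive definite on $\mathbb T$ equals $W^*W$ there, for some unimodular $W$.

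An instance of PARTITION consists of positive integers $a_1,\dots,a_N$, $N\ge2$, with even sum $2s$. It is *solvable* if some of them add up to $s$. Deciding this is NP-complete [24]. The binary length of the instance is denoted $L_0$. In complexity statements, a plant is specified by the rational coefficients of its transfer functions, written in binary.

## III. Problem Formulation

The system is

$$\begin{bmatrix}z\\y\end{bmatrix}=\begin{bmatrix}G_{zv}&G_{zu}\\G_{yv}&P\end{bmatrix}\begin{bmatrix}v\\u\end{bmatrix},\qquad t=Cy,\qquad u=D(t+n).$$

The signals $u$, $y$ and $t$ have $n_u$, $n_y$ and $m$ elements. The disturbance $v$ and the channel noise $n$ are independent and white, with zero mean and identity covariance.

The plant $G$ has a realization that is stabilizable from $u$ and detectable from $y$, and $P=G_{yu}$ is strictly proper. The encoder $C$ and decoder $D$ are real, rational and proper. The pair $(C,D)$ is *stabilizing* if the closed loop, formed with minimal realizations of $C$ and $D$, is asymptotically stable. A pair designed for fewer than $m$ channels can be padded with zeros.

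Introduce

$$T=(I-CPD)^{-1}-I,\qquad R=D(I+T)C.$$

The stationary variances of $z$ and $t$ are then

$$J(C,D)=\|G_{zv}+G_{zu}RG_{yv}\|_2^2+\|G_{zu}D(I+T)\|_2^2,$$

$$\Pi(C,D)=\|(I+T)CG_{yv}\|_2^2+\|T\|_2^2.$$

The quantities of interest are

$$J_m^\star(\sigma^2)=\inf\{J(C,D):\Pi(C,D)\le\sigma^2\},\qquad \sigma_m^2=\inf\Pi(C,D),$$

where $\sigma^2>0$, both infima are over stabilizing pairs, and $\inf\emptyset=\infty$. Stabilization under the SNR constraint is possible if $\sigma^2>\sigma_m^2$ and impossible if $\sigma^2<\sigma_m^2$.

Two facts will be used. First, $T$ and $RP$ are the products of $CP$ and $D(I+T)$ in opposite orders, so they have the same nonzero eigenvalues. Second, since $T=(I+T)CPD$,

$$D(I+T)^2C=R+RPR.\tag{2}$$

## IV. Optimal Linear Control

This section first characterizes stability and then treats the convex case. The last two subsections prove the main result.

### A. Internal Stability

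For a proper rational matrix $X$, let $\psi_X$ be the least common denominator over $\mathcal{RH}_\infty$ of all its minors. If $A_X$ is the state matrix of a stabilizable and detectable realization, then $\psi_X=\det(I-\zeta A_X)$ up to a unit [21].

**Lemma 1.** *The function $\psi_P\psi_C\psi_D\det(I-CPD)$ belongs to $\mathcal{RH}_\infty$. It is a unit if and only if $(C,D)$ is stabilizing. In that case, $(WC,DW^{-1})$ is stabilizing for every unimodular $W$, and $K=DC$ stabilizes $P$ in the ordinary sense.*

*Proof.* By a Schur complement, the closed-loop state matrix satisfies

$$\det(I-\zeta A_{\rm cl})=\det(I-\zeta A_P)\det(I-\zeta A_C)\det(I-\zeta A_D)\det(I-CPD).$$

This gives the first two statements. By the Cauchy–Binet formula, multiplication by a unimodular matrix does not change $\psi_C$ or $\psi_D$, and $\psi_K$ divides $\psi_C\psi_D$. The remaining statements follow, since a divisor of a unit is a unit. ∎

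### B. Plants with One Input or One Output

As $K$ ranges over the ordinary stabilizing controllers, $R=K(I-PK)^{-1}$ is an affine function of the Youla parameter $Q\in\mathcal{RH}_\infty^{n_u\times n_y}$. So are

$$Z=G_{zu}RG_{yv},\qquad S=1+\operatorname{tr}(RP).$$

The following theorem is a direct extension of the argument in [1].

**Theorem 1.** *Suppose that $\min(n_u,n_y)=1$, that $G$ has no poles on $\mathbb T$, and that $G_{yv}$ has full row normal rank. Then, for every $m\ge1$, $J_m^\star(\sigma^2)$ is the infimum of the convex functional*

$$\varphi(Q)=\|G_{zv}+Z\|_2^2+\frac{\|SZ\|_1^2}{\sigma^2+1-\|S\|_2^2}$$

*over the convex set where $\|S\|_2^2<\sigma^2+1$.*

*Proof.* Write $\alpha=\sigma^2+1-\|S\|_2^2$, and consider a feasible pair with $K=DC$. Since $R$ is a row or a column, $RPR=(S-1)R$, and $S-1$ is the only possible nonzero eigenvalue of $T$. Because $S(0)=1$,

$$\|T\|_2^2\ge\|S-1\|_2^2=\|S\|_2^2-1.$$

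Hence $\|(I+T)CG_{yv}\|_2^2\le\alpha$. The left side is positive if $C\ne0$, and $\alpha=\sigma^2$ if $C=0$, so $\alpha>0$. By (2) and the Cauchy–Schwarz inequality,

$$\|SZ\|_1^2\le\alpha\,\|G_{zu}D(I+T)\|_2^2.$$

Thus $J(C,D)\ge\varphi(Q)$.

Conversely, take $Q$ with $\alpha>0$ and a scalar unit $d$. Use one channel, with $(C,D)=(dK,1/d)$ if $n_u=1$ and $(C,D)=(d,K/d)$ otherwise. The pair is stabilizing by Lemma 1.

Write $SCG_{yv}=da$ and $G_{zu}DS=b/d$, where $a$ and $b$ do not depend on $d$ and $|a||b|=|SZ|$. By the Fejér–Riesz theorem, $|d|^2$ can approximate $(|b|+\varepsilon)/(|a|+\varepsilon)$ uniformly on $\mathbb T$. Therefore $\|da\|_2\|b/d\|_2$ can be made arbitrarily close to $\|SZ\|_1$. Scale $d$ so that $\|da\|_2^2=\alpha$, or take $d$ large if $a=0$. The pair is then feasible, and its cost is arbitrarily close to $\varphi(Q)$.

Finally,

$$\varphi(Q)=\|G_{zv}\|_2^2+2\operatorname{Re}\!\int\operatorname{tr}(G_{zv}^*Z)+\sup_{\gamma\ge0}\Big[\int(|Z|+\gamma|S|)^2-\gamma^2(\sigma^2+1)\Big],$$

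which is convex in $Q$. ∎

### C. Approximate Factorization

Given an instance of PARTITION and an integer $\kappa\ge8N$, define

$$p(x)=\prod_{i=1}^N(1+\kappa a_ix),\qquad \ell(x)=1+\kappa sx,\qquad \Omega=(1+2\kappa s)^N.$$

For functions $f$ and $g$, write

$$F=\ell+x^2f,\qquad \hat F=\ell+x^2g.$$

A solution of the instance gives polynomials with $F\hat F=p$. The next lemma shows that without a solution, even an approximate factorization into arbitrary analytic functions requires $F$ to be exponentially large in $\kappa$.

**Lemma 2.** *If the instance is solvable, there are real polynomials $f,g$ with $F\hat F=p$ and $\|f\|_\infty,\|g\|_\infty\le\Omega$. Conversely, the instance is solvable if there are functions $f,g$, analytic on $|x|\le1/2$, such that*

$$|F|\le e^{\kappa/8},\qquad |F\hat F-p|\le1/\Omega\qquad\text{on }|x|=1/2.\tag{3}$$

*Proof.* If $\sum_{i\in I}a_i=s$, take $F=\prod_{i\in I}(1+\kappa a_ix)$ and $\hat F=p/F$. Both polynomials begin with $\ell$ and have nonnegative coefficients with sum at most $\Omega$.

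Now suppose that (3) holds. By the maximum principle, it also holds for $|x|<1/2$. Since $|p|\ge1$ on $|x|=1/2$, Rouché's theorem shows that $F\hat F$ has exactly $N$ zeros in this disk.

To locate them, put $x=-1/(\kappa w)$, so that $p=\prod_i(1-a_i/w)$. The disks $|w-a_i|\le1/(4N)$ are equal or disjoint, and they correspond to subsets of $|x|<1/2$. On their boundaries,

$$|p|\ge\big(4N(2s+1)\big)^{-N}>1/\Omega.$$

By Rouché's theorem again, the zeros of $F\hat F$ can be listed with multiplicity as $-1/(\kappa w_i)$, where $|w_i-a_i|<1/(4N)$.

Consequently, for some index set $I$,

$$F=e^{h}\prod_{i\in I}(1+\kappa w_ix),$$

where $h$ is analytic and $h(0)=0$. Each linear factor has modulus at least one on $|x|=1/2$, so $\operatorname{Re}h\le\kappa/8$. Carathéodory's inequality $|h'(0)|\le(2/r)\max_{|x|=r}\operatorname{Re}h$ then gives $|h'(0)|\le\kappa/2$. Since

$$\kappa s=F'(0)=h'(0)+\kappa\sum_{i\in I}w_i,$$

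it follows that $|s-\sum_{i\in I}a_i|\le1/2+1/4$. The left side is an integer, so it is zero. ∎

### D. Plants with Two Inputs and Two Outputs

A plant will now be constructed for which every good encoder and decoder must provide such a factorization.

**Theorem 2.** *Fix $n_u,n_y\ge2$, $m\ge1$, $\sigma^2>0$ and $0<\varepsilon<1$. Let the input be a stable plant with unimodular $G_{zu}$ and $G_{yv}$, and a rational number $\gamma>0$. Let $L$ be the binary length of the input and put $\varrho=2^{L^{1-\varepsilon}}$. It is NP-hard to distinguish between*

$$J_m^\star(\sigma^2)\le\gamma\qquad\text{and}\qquad J_m^\star(\varrho\sigma^2)>\varrho\gamma.$$

*Proof.* Consider first $n_u=n_y=2$. Fix an integer $c\ge3/\varepsilon$ and put

$$b=L_0^{\,c},\qquad \kappa=16b,\qquad \gamma=E=2^b,\qquad M=E^5.$$

Short instances can be solved directly, so $L_0$ may be assumed large. Since $\log\Omega=O(L_0(L_0+\log b))$, it then holds that $\Omega\le E^{1/4}$. The constants implied by $O(\cdot)$ in this proof are absolute.

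*The plant.* Let

$$\alpha=\frac{M^2-1}{M^2+1},\qquad x=\frac{\zeta-\alpha}{1-\alpha\zeta},\qquad H=\frac{1-\alpha}{1-\alpha\zeta}=\frac{1+\alpha x}{1+\alpha}.$$

The map $\zeta\mapsto x$ is an automorphism of $\overline{\mathbb D}$. Also, $\|H\|_\infty=1$ and $\|H\|_2=1/M$. With $p$ and $\ell$ evaluated at $x$, define

$$G_{zu}=G_{yv}=H\begin{bmatrix}M&0\\0&1\end{bmatrix},\qquad G_{zv}=-H^2\begin{bmatrix}M^2&0\\0&0\end{bmatrix},$$

$$P=M^2\zeta P_0,\qquad P_0=\begin{bmatrix}\ell^2-p&x^2\ell\\x^2\ell&x^4\end{bmatrix}.$$

The entries have degree $O(N)$ and coefficients of $O(Nb)$ bits, and can be computed in polynomial time. Thus $L=O(L_0^{c+2})$, and the choice of $c$ gives $\varrho\le E^{1/4}$.

Direct calculation shows that

$$\begin{bmatrix}1&f\end{bmatrix}P_0\begin{bmatrix}1\\g\end{bmatrix}=F\hat F-p,\qquad \det P_0=-x^4p,\tag{4}$$

$$G_{zv}+G_{zu}RG_{yv}=H^2\begin{bmatrix}M^2(R_{11}-1)&MR_{12}\\MR_{21}&R_{22}\end{bmatrix}.\tag{5}$$

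*Solvable instances.* Take $f$ and $g$ from Lemma 2 and use one channel, with

$$C=\frac{\sigma}{\sqrt2}\begin{bmatrix}1&f(x)\end{bmatrix},\qquad D=\frac{\sqrt2}{\sigma}\begin{bmatrix}1\\g(x)\end{bmatrix}.$$

By (4), $CPD=0$. Hence the pair is stabilizing, $T=0$ and $R=DC$. Moreover,

$$\Pi\le\frac{\sigma^2}{2}\,\frac{M^2+\Omega^2}{M^2}\le\sigma^2,$$

$$J\le\frac{2M^2\Omega^2+\Omega^4}{M^2}+\frac2{\sigma^2}\,\frac{M^2+\Omega^2}{M^2}\le3\Omega^2+\frac4{\sigma^2}\le\gamma.$$

*Unsolvable instances.* Both $\varrho\sigma^2$ and $\varrho\gamma$ are smaller than $E^2$. It therefore suffices to show that the instance is solvable whenever some stabilizing pair has $J\le E^2$ and $\Pi\le E^2$.

On $|x|\le1/2$ it holds that $|H|\ge1/4$ and

$$M^{-2}\le1-|\zeta|^2=\frac{(1-\alpha^2)(1-|x|^2)}{|1+\alpha x|^2}\le16M^{-2}.$$

In particular, $|\zeta|\ge1/2$. Applying (1) to (5) and to $T$ gives, on this set,

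$$|R_{11}-1|\le16E/M,\qquad |R_{12}|,|R_{21}|\le16E,\qquad |T|\le ME.$$

The eigenvalues of $RP$ therefore have modulus at most $ME$, and those of $RP_0$ have modulus at most $2E/M$. On $|x|=1/2$, where $|\det P_0|\ge1/16$, it follows that

$$|\operatorname{tr}(RP_0)|\le4E/M,\qquad |\det R|\le64E^2/M^2.$$

Let $f=R_{12}$ and $g=R_{21}$, viewed as analytic functions of $x$. On $|x|=1/2$,

$$R_{22}-fg=\frac{\det R+(1-R_{11})fg}{R_{11}}=O(E^3/M).$$

Hence

$$R=\begin{bmatrix}1\\g\end{bmatrix}\begin{bmatrix}1&f\end{bmatrix}+O(E^{-2}).$$

Since $|P_0|=O(\Omega)$, (4) gives

$$|F\hat F-p|\le|\operatorname{tr}(RP_0)|+O(\Omega E^{-2})\le1/\Omega.$$

Also, $|F|\le\Omega+4E\le e^{2b}=e^{\kappa/8}$. By Lemma 2, the instance is solvable.

*Larger dimensions.* Pad $P$ and $G_{zv}$ with zeros, and extend $G_{zu}$ and $G_{yv}$ by identity blocks. The nonzero eigenvalues of $RP$ depend only on the leading $2\times2$ block of $R$, and the argument applies to that block. ∎

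**Remark 1.** The lower bound uses only that $R$ and $T$ belong to $\mathcal H_2$ and that $RP$ and $T$ have the same nonzero eigenvalues. Allowing irrational encoders and decoders, as in [1], does not affect the theorem.

Lemma 2 also has a consequence for problems without a channel.

**Corollary 1.** *Consider finite impulse response plants with one disturbance and two scalar decentralized controllers, $u_1=fy_1$ and $u_2=gy_2$. For fixed $0<\varepsilon<1$, it is NP-hard to approximate, within a factor $2^{L^{1-\varepsilon}}$, the infimal closed-loop $\mathcal H_2$ norm over stabilizing LTI controllers of arbitrary order. The same holds for the $\mathcal H_\infty$ norm.*

*Proof.* Use the parameters from the previous proof, but take $x=\zeta$. Let

$$y_1=v,\qquad y_2=\ell v+\zeta^2u_1,\qquad z=\big(u_1,\ M(\ell y_2+\zeta^2u_2-pv)\big).$$

The plant is stable and there is no feedback cycle, so the controllers are stabilizing exactly when $f$ and $g$ are stable. The closed-loop map is $(f,\,M(F\hat F-p))$.

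If the instance is solvable, both norms can be made at most $\Omega\le E^{1/4}$. If either norm is at most $E$, then (1) gives $|f|\le2E$ and $|F\hat F-p|\le2E/M$ on $|\zeta|=1/2$. Then (3) holds and the instance is solvable. ∎

## V. Stabilizability

Replacing $(C,D)$ by $(\delta C,D/\delta)$ leaves $T$ unchanged, while the first term of $\Pi$ vanishes as $\delta\to0$. Hence

$$\sigma_m^2=\inf\|T\|_2^2\tag{6}$$

over stabilizing pairs, and $\sigma_m^2$ depends only on $P$. It is assumed from now on that $P\ne0$.

### A. An Exact Condition

**Lemma 3.** *Let $T$ be a square matrix over $\mathcal{RH}_\infty$ with eigenvalues $\lambda_i(\zeta)$. Then*

$$\inf_{W\text{ unimodular}}\|WTW^{-1}\|_2^2=\int\sum_i|\lambda_i|^2.$$

*Proof.* The Schur triangular form shows that the right side is a lower bound. Note that $|WTW^{-1}|^2=\operatorname{tr}(XTX^{-1}T^*)$, where $X=W^*W$.

Fix $\delta>0$. At any point of $\mathbb T$, a diagonal scaling of the Schur form gives $X\succ0$ with

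$$\operatorname{tr}(XTX^{-1}T^*)<\sum_i|\lambda_i|^2+\delta.$$

By continuity and compactness, this can be achieved almost everywhere by a step function $X$ with $X(\bar\zeta)=\overline{X(\zeta)}$. Its Fejér means have real coefficients, are uniformly bounded and uniformly positive definite, and converge to $X$ almost everywhere. Factor them by the Fejér–Riesz theorem and apply dominated convergence. ∎

Let $P$ have normal rank $r$, and put $\nu=\min(m,r)$. Choose unimodular $U,V$ such that $UPV$ is in Smith–McMillan form over $\mathcal{RH}_\infty$ [21]. Its nonzero entries are coprime fractions $\epsilon_i/\psi_i$, $i=1,\dots,r$, with $\epsilon_i\mid\epsilon_{i+1}$ and $\psi_{i+1}\mid\psi_i$. Define

$$\theta_k=\epsilon_1\cdots\epsilon_k\,\psi_{k+1}\cdots\psi_r,\qquad k=0,\dots,\nu.$$

Then $\theta_0=\psi_P$. Moreover, $\theta_k$ divides $\psi_P$ times any $k\times k$ minor of $P$. This is immediate for $UPV$ and carries over to $P$ by the Cauchy–Binet formula.

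Let $\mathcal E$ be the affine set of all $e=(e_1,\dots,e_\nu)\in\mathcal{RH}_\infty^\nu$ such that, as polynomials in $\mu$,

$$1+\sum_{j=1}^\nu e_j(\mu-1)^j=\sum_{k=0}^\nu\theta_kq_k\mu^k\quad\text{for some }q_k\in\mathcal{RH}_\infty.\tag{7}$$

Evaluation at $\mu=1$ shows that $\mathcal E$ is nonempty exactly when $\theta_0,\dots,\theta_\nu$ have no common zero in $\overline{\mathbb D}$. Let $\Lambda(e)$ be the sum of the squared moduli of the roots of

$$\lambda^\nu-e_1\lambda^{\nu-1}+\dots+(-1)^\nu e_\nu.$$

**Theorem 3.** *For every strictly proper $P\neq0$ and every $m\ge1$,*

$$\sigma_m^2=\inf_{e\in\mathcal E}\int\Lambda(e).$$

*Proof.* Take a stabilizing pair. The matrix $T$ has rank at most $\nu$. Let $e_j$ be the elementary symmetric functions of the eigenvalues of $-T$. Then

$$1+\sum_je_j(\mu-1)^j=\det\big(I+(1-\mu)T\big)=\frac{\psi_P\psi_C\psi_D\det(I-\mu CPD)}{\psi_P\psi_C\psi_D\det(I-CPD)}.\tag{8}$$

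The denominator is a unit by Lemma 1. The coefficient of $\mu^k$ in $\det(I-\mu CPD)$ is a signed sum of products of $k\times k$ minors of $C$, $P$ and $D$. The corresponding coefficient of the numerator is therefore divisible by $\theta_k$. Thus $e\in\mathcal E$, and $\|T\|_2^2\ge\int\Lambda(e)$ by Lemma 3.

Conversely, let $e\in\mathcal E$, so that $\sum_k\theta_kq_k=1$. Strict properness gives $\theta_k(0)=0$ for $k\ge1$, and hence $q_0(0)\ne0$. Let $K_0$ be the $\nu\times\nu$ companion matrix with first row $-(q_1,\dots,q_\nu)/q_0$ and ones on the subdiagonal. Put

$$C=K_0\begin{bmatrix}I_\nu&0\end{bmatrix}U,\qquad D=V\begin{bmatrix}I_\nu\\0\end{bmatrix}.$$

These are proper, $\psi_D=1$, and $\psi_C$ divides $q_0$. Expansion along the first row gives

$$\theta_0q_0\det(I-\mu CPD)=\sum_k\theta_kq_k\mu^k.$$

At $\mu=1$ the right side equals one, so the pair is stabilizing by Lemma 1. By (8), it produces the prescribed $e$. Replacing it by $(WC,DW^{-1})$ changes $T$ to $WTW^{-1}$, and Lemma 3 and (6) complete the proof. ∎

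**Remark 2.** For $\nu=1$ and $\mathcal E\ne\emptyset$, this is the least-squares problem for the scalar plant $\theta_1/\theta_0$ that was studied in [2].

### B. Two Channels

For $\nu=2$, condition (7) reads

$$\theta_0\mid1-e_1+e_2,\qquad \theta_1\mid e_1-2e_2,\qquad \theta_2\mid e_2,\tag{9}$$

and the parallelogram law gives

$$\int\Lambda(e)=\tfrac12\|e_1\|_2^2+\tfrac12\|e_1^2-4e_2\|_1.\tag{10}$$

This is convex in $e$, since $2\Lambda$ is the maximum over $|w|=1$ of the convex functions $|e_1|^2+\operatorname{Re}\,w(e_1^2-4e_2)$. The problem also has an exact finite-dimensional form.

Let $B$ be the real Blaschke product formed from the zeros of $\theta_0\theta_1\theta_2$ in $\mathbb D$, and let $d$ be its degree. Each $\theta_k$ divides $\det(I-\zeta A_P)$ times a nonzero minor of $P$, which is a polynomial of degree at most the order of $P$. Hence $d$ is at most three times that order. Let $\phi$ be a column of $d$ real rational functions that form an orthonormal basis of $\mathcal H_2\ominus B\mathcal H_2$.

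**Theorem 4.** *Suppose that $\nu=2$ and $\mathcal E\ne\emptyset$. Then $\sigma_m^2$ is the infimum of $\frac12\operatorname{tr}(X+Y)$ over $x\in\mathbb R^d$ and real symmetric $d\times d$ matrices $X,Y$, subject to*

$$\begin{bmatrix}X&x\\x^T&1\end{bmatrix}\succeq0,\qquad Y\succeq0,$$

*and to the linear equations stating that*

$$e_1=x^T\phi,\qquad e_2=\tfrac14\phi^T(X-Y)\phi$$

*satisfy (9) at the zeros of the $\theta_k$ in $\mathbb D$, counted with multiplicity.*

*Proof.* Let $e\in\mathcal E$ and $h=e_1^2-4e_2$. Taking the square root of the outer factor gives $h=ab$, where $a,b\in\mathcal H_2$ have real Taylor coefficients and $\|a\|_2^2=\|b\|_2^2=\|h\|_1$. With $f=(a+b)/2$ and $g=(a-b)/2$,

$$4e_2=e_1^2+g^2-f^2,\qquad \|f\|_2^2+\|g\|_2^2=\|h\|_1.$$

Let $x^T\phi$, $x_f^T\phi$ and $x_g^T\phi$ be the orthogonal projections of $e_1$, $f$ and $g$ on the span of $\phi$. Projection changes a function by a multiple of $B$, so it preserves the interpolation data in $\mathbb D$. Thus

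$$X=xx^T+x_gx_g^T,\qquad Y=x_fx_f^T$$

are feasible, with objective value at most (10).

Conversely, take feasible $x,X,Y$. A real matrix $Z\succeq0$ is a sum of terms $ww^T$, so $\|\phi^TZ\phi\|_1\le\operatorname{tr}Z$. Hence

$$\|e_1^2-4e_2\|_1\le\operatorname{tr}(X-xx^T)+\operatorname{tr}Y,$$

and (10) is at most $\frac12\operatorname{tr}(X+Y)$.

It remains to satisfy (9) on $\mathbb T$. Take $e^0\in\mathcal E$, and let $\chi$ be a real polynomial whose zeros are those of $\theta_0\theta_1\theta_2$ on $\mathbb T$. For $0<\rho<1$,

$$e^0+\frac{\chi(\zeta)}{\chi(\rho\zeta)}(e-e^0)\in\mathcal E.$$

These functions converge to $e$ boundedly and almost everywhere on $\mathbb T$ as $\rho\to1$. Theorem 3 now gives the result. ∎

### C. Three Channels

For $\nu=3$ it holds that $\Lambda(0,0,e_3)=3|e_3|^{2/3}$, which is not convex. It will first be shown that minimizing $\int|f|^{2/3}$ under interpolation constraints solves PARTITION. That problem will then be embedded in a plant.

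Here and in the appendix, the constants implied by $O(\cdot)$ are at most $2^{q(L_0)}$, and "small" means at most $2^{-q(L_0)}$. The polynomial $q$ may change between occurrences but does not depend on the instance.

For a small rational $\eta>0$ and $j=1,\dots,N$, let

$$\xi_j=\frac{j+i}{j-i}\in\mathbb T,\qquad \zeta_j=\Big(1-\frac{\eta a_j}{2\operatorname{Im}\xi_j}\Big)\xi_j,\qquad \xi_{-j}=\bar\xi_j,\qquad \zeta_{-j}=\bar\zeta_j,$$

where $i^2=-1$. Unless otherwise stated, $j$ now ranges over $\pm1,\dots,\pm N$. Put

$$d_j=1-|\zeta_j|^2,\qquad \mathcal M_0=1+3\sum_j\big(d_j+d_j^2/2\big).$$

Let $\mathcal M$ be the infimum of $\int|f|^{2/3}$ over all $f\in\mathcal{RH}_\infty$ with

$$f(0)=1,\qquad f'(0)=0,\qquad f(\zeta_j)=-8\ \text{ for all }j.\tag{11}$$

**Lemma 4.** *For small $\eta$,*

$$\mathcal M=\mathcal M_0+12\eta^2\min_{s_j=\pm1}\Big(\sum_{j=1}^Ns_ja_j\Big)^2+O(\eta^3).$$

*The right side is attained, up to $O(\eta^3)$, by a function $f\in\mathcal{RH}_\infty$ that satisfies (11) and $\|f\|_\infty=O(1)$.*

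The signs correspond to the cube roots $1\pm i\sqrt3$ of $-8$. The proof is given in the appendix.

**Theorem 5.** *Fix $m\ge3$. Given a diagonal, strictly proper $3\times3$ plant $P$ and a rational number $\sigma^2$, it is NP-hard to decide whether $\sigma_m^2<\sigma^2$.*

*Proof.* Fix $\eta$, of polynomial bit length, so that the error terms in Lemma 4 are at most $\eta^2$. Then $1/\eta=O(1)$. A second small rational parameter $\delta>0$ will be chosen last. No implied constant depends on $\delta$.

*The plant.* Let $\Phi=\zeta^2\prod_j(\zeta-\zeta_j)$, and let $c$ be the polynomial of degree less than $2N+2$ that satisfies (11). Both have rational coefficients of polynomial bit length, and (11) is equivalent to $f\equiv c\pmod\Phi$. Define

$$\psi=\Phi^3-\delta^3c.$$

Since $c$ is nonzero at the zeros of $\Phi$, the polynomials $\psi$ and $\Phi$ are coprime. In particular, $\psi(0)\ne0$.

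Let $\mathbb T'$ be the circle about the origin with radius $(1+\max_j|\zeta_j|)/2$. On $\mathbb T'$ and $\mathbb T$ it holds that $1/\Phi=O(1)$. For small $\delta$, it follows that $1/\psi=O(1)$ on $\mathbb T'$, and by Rouché's theorem all zeros of $\psi$ lie inside $\mathbb T'$.

Let $k=\deg\psi$. By coprimeness, there is a polynomial $b$ of degree at most $k$ with $b(0)=0$ and $b\Phi\equiv\delta\pmod\psi$. Let $1/\tau$ be one plus the sum of the moduli of its coefficients. With the notation $\tilde X=\zeta^kX(1/\zeta)$, define

$$\epsilon=\frac{\zeta^k\psi+\tau b\tilde\psi}{\tilde\psi+\tau\tilde b\psi},\qquad P=\operatorname{diag}(\epsilon/\psi,\ \epsilon,\ \epsilon).$$

On $\overline{\mathbb D}$ it holds that $\tilde\psi\ne0$, $|\psi|\le|\tilde\psi|$ and $\tau|\tilde b|<1$. Hence $\epsilon\in\mathcal{RH}_\infty$. On $\mathbb T$, its numerator is $\zeta^{2k}$ times the conjugate of its denominator, so $|\epsilon|=1$ there. Furthermore,

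$$\epsilon(0)=0,\qquad \epsilon\Phi\equiv\tau b\Phi\equiv\tau\delta\pmod\psi.\tag{12}$$

Thus $P$ is strictly proper and in Smith–McMillan form, with $\theta_0=\psi$ and $\theta_l=\epsilon^l$ for $l=1,2,3$.

*The interpolation problem.* Comparing the coefficients of $\mu^3,\mu^2,\mu,1$ in (7), in that order, shows that $e\in\mathcal E$ if and only if

$$e_l=(\epsilon/\tau)^lf_l,\quad f_l\in\mathcal{RH}_\infty,\qquad \psi\mid1-e_1+e_2-e_3.$$

Multiply the last expression by $\Phi^3$, and use (12) and $\Phi^3\equiv\delta^3c$. The divisibility condition becomes

$$\Phi^2f_1-\delta\Phi f_2+\delta^2(f_3-c)=\psi h\quad\text{for some }h\in\mathcal{RH}_\infty.\tag{13}$$

Since $|\epsilon|=1$ on $\mathbb T$, Theorem 3 gives

$$\tau^2\sigma_m^2=\inf\Big\{\int\Lambda(f_1,f_2,f_3):\ (13)\text{ holds}\Big\}.$$

*Solvable instances.* Lemma 4 gives $f=c+\Phi g$ with $\int|f|^{2/3}\le\mathcal M_0+\eta^2$ and $\|g\|_\infty=O(1)$. The triple $(0,\delta g,f)$ satisfies (13) with $h=0$.

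Every root of $\lambda^3+\delta g\lambda-f$ satisfies $|\lambda|^2\le|f|^{2/3}+\delta|g|$. This is clear if $|\lambda|^3\le|f|$, and otherwise follows on dividing the equation by $\lambda$. Hence

$$\tau^2\sigma_m^2\le3\mathcal M_0+3\eta^2+O(\delta).\tag{14}$$

*Unsolvable instances.* Now $\mathcal M\ge\mathcal M_0+11\eta^2$. Consider a solution of (13) with $\int\Lambda\le3\mathcal M_0+33\eta^2$. The functions $|f_l|^{2/l}$ are subharmonic and at most $3\Lambda$ on $\mathbb T$. The Poisson inequality gives $f_l=O(1)$ on $\mathbb T'$, and so $h=O(1)$ there.

Reducing (13) modulo $\Phi$ gives $f_3+\delta ch\equiv c$. The real polynomial that interpolates $ch$ at the zeros of $\Phi$ is, by Hermite's formula,

$$h_0(\zeta)=\frac1{2\pi i}\oint_{\mathbb T'}\frac{\Phi(w)-\Phi(\zeta)}{(w-\zeta)\Phi(w)}\,c(w)h(w)\,dw.$$

Thus $\|h_0\|_\infty=O(1)$, and $f_3+\delta h_0$ satisfies (11). The arithmetic-geometric mean inequality gives $3|f_3|^{2/3}\le\Lambda$, so

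$$3\mathcal M\le3\int|f_3+\delta h_0|^{2/3}\le\int\Lambda+O(\delta^{2/3}).$$

Therefore

$$\tau^2\sigma_m^2\ge3\mathcal M_0+33\eta^2-O(\delta^{2/3}).\tag{15}$$

Choose $\delta$, of polynomial bit length, so that the error terms in (14) and (15) are at most $\eta^2$. Then $\sigma^2=(3\mathcal M_0+18\eta^2)/\tau^2$ separates the two cases. The construction uses only polynomial arithmetic and linear equations over the rationals, so it takes polynomial time. ∎

Padding $P$ with zeros extends the theorem to all fixed $n_u,n_y\ge3$.

### D. Example

For the plant $1/(z(z-2))=\zeta^2/(1-2\zeta)$ considered in [1], Theorem 3 requires $e_1=\zeta^2f$ with $f(1/2)=4$. The bound (1) is sharp, so $\sigma_m^2=\frac34\cdot16=12$, in agreement with [1].

Now let

$$P=\zeta^3\operatorname{diag}\Big(\frac1{1-4\zeta^2},\ 1\Big),$$

so that $\theta_0=1-4\zeta^2$, $\theta_1=\zeta^3$ and $\theta_2=\zeta^6$. By convexity and symmetry, $e$ may be taken even in $\zeta$. An even function with the value $w$ at $1/2$ has least squared 2-norm $\frac{15}{16}w^2$ and least 1-norm $\frac{15}{16}|w|$.

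For one channel, $e_1=\zeta^4f$ with $f(1/2)=16$, which gives $\sigma_1^2=240$. For two channels, write $e_1=\zeta^4f$ and $e_1^2-4e_2=\zeta^6h$. If $f(1/2)=2w$, then (9) says that $h(1/2)=(16-w)^2$. Hence

$$\sigma_2^2=\min_w\tfrac{15}{32}\big(4w^2+(16-w)^2\big)=96.$$

Without the second diagonal entry, $\nu=1$ and the threshold is $240$ for every $m$. A stable, decoupled subsystem can thus lower the required SNR, by giving the decoder a second path back to the encoder.

## VI. Conclusion

The multivariable version of the problem in [1] has been studied for identical white noise channels with a total power constraint. The convex design method extends, under regularity assumptions, to plants with one input or one output. With two inputs and two outputs, the optimal LTI cost is NP-hard to approximate, whatever the number of channels. The stabilization problem remains convex one dimension further: it is a semidefinite program for two channels and becomes NP-hard for three.

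The complexity for well-conditioned plants is not settled here. The gap in Theorem 5 is exponentially small, so the stabilization threshold may still admit efficient approximation. The proofs also rely on time invariance and on the absence of channel feedback, and do not cover problems where either restriction is removed.

## Appendix

**Lemma 5.** *Suppose that $w^3c=-8$, $|c|\le1$, $y\ge0$ and $|1-c|^2\le y(1-|c|^2)$. Then*

$$|w-1|^2+\tfrac5{16}y\ge3.$$

*Proof.* If $|c|=1$, then $c=1$ and $|w-1|^2$ is $3$ or $9$. Otherwise put $U=3-|w-1|^2$ and $V=|w|^2-4>0$. It may be assumed that $U>0$, and then $|w|<1+\sqrt3$ and $V<4$. The hypothesis gives

$$y\ge\frac{|w^3+8|^2}{|w|^6-64}.$$

The denominator is $V(48+12V+V^2)\le V(48+16V)$. Since $w^3+8=(w+2)((w-1)^2+3)$ and $2\operatorname{Re}w=U+V+2$, the numerator is

$$(12+2U+3V)(4U^2+6UV+3V^2)\ge(48U^2+72UV+36V^2)+V(24U^2+24UV+9V^2).$$

Using $48U^2+36V^2\ge83UV$ and $24U^2+9V^2\ge29UV$, this is at least $UV(155+53V)$. Because $\frac5{16}(155+53V)\ge48+16V$, it follows that $\frac5{16}y\ge U$. ∎

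*Proof of Lemma 4.*

*Step 1: A quadratic problem.* The reproducing kernel of $\zeta^2\mathcal H_2$ at $\zeta_l$ is

$$k_l(\zeta)=\frac{(\zeta\bar\zeta_l)^2}{1-\zeta\bar\zeta_l}.$$

Let $\Gamma_{jl}=k_l(\zeta_j)$. The least squared norm of a function in $\zeta^2\mathcal H_2$ with values $x_j$ at the points $\zeta_j$ is $x^*\Gamma^{-1}x$. It is attained by $\sum_l(\Gamma^{-1}x)_lk_l$.

Let $\Delta=\operatorname{diag}(d_j)$, and note that $\eta/2\le d_j=O(\eta)$. Write $\Gamma=\Delta^{-1}-\Xi$. Then $\Xi=O(1)$ and

$$\Gamma^{-1}=\Delta+\Delta\Xi\Delta+O(\eta^3).\tag{16}$$

For $w\in\mathbb T\setminus\{1\}$, the real part of $w^2/(1-w)$ is $-\frac12-\operatorname{Re}w$. Also, $\Gamma_{jj}=1/d_j-2+d_j$. Hence

$$\operatorname{Re}\Xi_{jl}=\tfrac12+\operatorname{Re}(\xi_j\bar\xi_l)+\tfrac12\mathbf 1_{j=l}+O(\eta).$$

Suppose that $x_j=i\sqrt3s_j+O(\eta)$, where $s_j=\pm1$ and $s_{-j}=-s_j$. Then

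$$\sum_jd_js_j=0,\qquad \sum_jd_js_j\xi_j=2i\eta\sum_{j=1}^Ns_ja_j+O(\eta^2).$$

Since $\Xi$ is Hermitian, this gives

$$x^*\Delta\Xi\Delta x=\tfrac32\sum_jd_j^2+12\eta^2\Big(\sum_{j=1}^Ns_ja_j\Big)^2+O(\eta^3).\tag{17}$$

*Step 2: The upper bound.* Take $x_j=i\sqrt3s_j$ with optimal signs, and let

$$F=1+\sum_l(\Gamma^{-1}x)_lk_l.$$

By conjugate symmetry, $F$ is real rational. Since $\Gamma^{-1}x=O(\eta)$ and $\|k_l\|_\infty\le2/d_l$, it satisfies $\|F\|_\infty=O(1)$. The function $f=F^3$ satisfies (11), and

$$\int|f|^{2/3}=1+x^*\Gamma^{-1}x.$$

Now (16) and (17) give the upper bound and the last statement of the lemma.

*Step 3: The effect of zeros.* For the lower bound, it suffices to consider functions $f$ that satisfy (11) and do at least as well as the function in Step 2. In particular,

$$\int|f|^{2/3}\le1+3\sum_jd_j+O(\eta^2).\tag{18}$$

Write $f=BF^3$, where $B$ is a real finite Blaschke product with $B(0)=e^{-\beta}$, and $F$ is bounded, analytic and zero-free in $\mathbb D$, with $F(0)=e^{\beta/3}$. Let

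$$x_j=F(\zeta_j)-F(0)-F'(0)\zeta_j.$$

Then $x_{-j}=\bar x_j$, and

$$\int|f|^{2/3}=\|F\|_2^2\ge1+\tfrac23\beta+x^*\Gamma^{-1}x.\tag{19}$$

Together with (16) and (18), this gives $\beta=O(\eta)$ and $x=O(1)$. Since $f'(0)=0$ and $|B'(0)|\le1-B(0)^2\le2\beta$, it also holds that $F'(0)=O(\beta)$.

The zeros $b$ of $B$ satisfy $\sum(1-|b|)\le\beta$. Each factor of $B$ satisfies

$$\Big|1-\frac{|b|}{b}\,\frac{b-\zeta}{1-\bar b\zeta}\Big|\le\frac{2(1-|b|)}{|1-\bar b\zeta|}\le\frac{2(1-|b|)}{|b-\zeta|},\qquad\zeta\in\mathbb D.\tag{20}$$

Around each $\xi_j$, draw a disk whose radius is one third of the least distance between these points. Let $B_j$ be the product of the factors with zeros in the $j$th disk. Put

$$B_j(0)=e^{-\beta_j},\qquad c_j=B_j(0)B_j(\zeta_j),\qquad y_j=2\beta_j/d_j.$$

The disks are disjoint, so $\sum_j\beta_j\le\beta$.

By (20), $B(\zeta_j)=c_j(1+O(\beta))$. Since $f(\zeta_j)=-8$, there is a number $w_j$ such that

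$$w_j^3c_j=-8,\qquad x_j=w_j-1+O(\beta).$$

The Pick matrix of $B_j$ at the points $0$ and $\zeta_j$ is positive semidefinite, so

$$|1-c_j|^2\le\big(1-B_j(0)^2\big)\frac{1-|B_j(\zeta_j)|^2}{d_j}\le y_j(1-|c_j|^2).\tag{21}$$

Lemma 5 therefore gives

$$\sum_jd_j|w_j-1|^2\ge3\sum_jd_j-\tfrac58\beta.$$

Inserting this and (16) into (19) yields

$$\int|f|^{2/3}\ge1+3\sum_jd_j+\frac\beta{24}+x^*\Delta\Xi\Delta x+O(\eta\beta+\eta^3).\tag{22}$$

*Step 4: The lower bound.* Since $x^*\Delta\Xi\Delta x=O(\eta^2)$, a comparison of (18) and (22) shows that $\beta=O(\eta^2)$. Hence $y_j=O(\eta)$. By (21) and $1-|c_j|^2\le2|1-c_j|$,

$$|1-c_j|\le2y_j=O(\eta).$$

Every $w_j$ is thus within $O(\eta)$ of a cube root of $-8$.

If this root were $-2$ for some index $l$, then (19) would give

$$\int|f|^{2/3}\ge1+3\sum_jd_j+6d_l-O(\eta^2),$$

which contradicts (18) for small $\eta$. Therefore $x_j=i\sqrt3s_j+O(\eta)$ with $s_j=\pm1$, and conjugate symmetry gives $s_{-j}=-s_j$. Substituting (17) into (22) proves the lower bound. ∎
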